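\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\ZM}{\mathbb Z/M\mathbb Z}
\newcommand{\SC}{\mathcal{SC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{Separation Capacity via the Sauer--Shelah Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\"aberle and B\"olcskei showed that the separation capacity of a measurable feature extractor is twice the least dimension spanned by the image of a set of positive measure. We give a short, self-contained proof of this formula that does not use function-counting theory. The upper bound is the Sauer--Shelah lemma applied to the separable dichotomies, and the lower bound is the same lemma applied to the nonseparable ones. We then turn to their dimension formula for a node of a scattering network. We show that it fails as stated for some filters, and prove a sharp corrected version by a short differentiation argument.
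\end{abstract}

\section{Introduction}

Many classification methods apply a fixed feature extractor $\Phi\colon\R^M\to\R^{M'}$ to the data and then separate the features by a hyperplane. Scattering networks \cite{Mallat,WB} are a prominent family of such extractors. Going back to Cover \cite{Cover}, one measures the power of $\Phi$ by its separation capacity $\SC(\Phi)$, the largest size at which almost every dataset has at least half of its labelings realized in this way.

Cover's function-counting theorem gives $\SC(\Phi)=2M'$ if the features of almost every dataset are in general position. Kowalczyk \cite{Kowalczyk} treated real-analytic maps. H\"aberle and B\"olcskei \cite[Subsection~2.2]{HB} removed all assumptions except measurability by proving that
\begin{equation}\label{eq:main}
\SC(\Phi)=2\min_{\substack{A\subseteq\R^M\\ \mathcal L^M(A)>0}}\dim_\R\spn_\R\Phi(A).
\end{equation}
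This theorem underlies their analysis of scattering networks, and it is carried over to low-dimensional data in \cite{HBcount,HBlow}. Its proof combines Cover's theorem with two counting bounds for degenerate configurations. The harder of these is established in a separate paper \cite[Theorem~2.1]{HBcount} by a long deletion--contraction argument.

Our purpose is to derive \eqref{eq:main} without any of these results. The capacity asks only whether the separable or the nonseparable labelings are in the majority. It therefore suffices to bound each of the two families from above, and one elementary lemma does so for both.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We prove \eqref{eq:main} for every Lebesgue measurable $\Phi$. The argument uses linear algebra, Fubini's theorem, and the Sauer--Shelah lemma, whose few-line proof is included.
\item We revisit the theorem of \cite[Subsection~4.2]{HB} that evaluates the dimension spanned by a single scattering node. Its statement needs an additional condition on the filter. We find the exact condition and prove the corrected statement, replacing the multivariate power series computation of \cite{HB} by one application of a differential operator.
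\end{enumerate}

Section~\ref{sec:cap} contains the entire proof of \eqref{eq:main}, followed by an account of where its ideas come from. Scattering nodes are treated in Section~\ref{sec:node}, and Section~\ref{sec:design} records what this means for the choice of filters. Notation is collected in Appendix~\ref{app:notation}.

\section{Separation Capacity}\label{sec:cap}

\subsection{Definitions and the Sauer--Shelah lemma}

Let $\Phi\colon\R^M\to\R^{M'}$. A \emph{dichotomy} of an $N$-tuple $F=(f_0,\dots,f_{N-1})\in(\R^M)^N$ assigns a label $\eps_k\in\{\pm1\}$ to each entry $f_k$. It is \emph{$\Phi$-separable} if some $w\in\R^{M'}$ satisfies $\eps_k\ip{\Phi(f_k)}{w}>0$ for all $k$. Almost every tuple has distinct entries, so it makes no difference below whether $F$ is read as a tuple or as a set.

\begin{definition}[\cite{HB}]
The \emph{separation capacity} $\SC(\Phi)$ is the largest $N\in\mathbb N$ for which almost every $F\in(\R^M)^N$ has at least $2^{N-1}$ $\Phi$-separable dichotomies. It is $0$ if no such $N$ exists.
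\end{definition}

We say that a family $H\subseteq\{\pm1\}^n$ \emph{misses a pattern on} $J\subseteq[n]$ if there is a $\sigma\in\{\pm1\}^J$ such that no $\eps\in H$ agrees with $\sigma$ on $J$. In the language of VC theory, $H$ does not shatter $J$. The following lemma is due to Sauer \cite{Sauer}, Perles and Shelah \cite{Shelah}, and Vapnik and Chervonenkis \cite{VC}. The proof is Smolensky's \cite{Smolensky}.

\begin{lemma}[Sauer--Shelah]\label{L:sauer}
If $H\subseteq\{\pm1\}^n$ misses a pattern on every $d$-element subset of $[n]$, then $|H|\le\sum_{k<d}\binom nk$. In particular, $|H|\le2^{n-1}$ if $n=2d-1$, and $|H|<2^{n-1}$ if $n\ge2d$.
\end{lemma}

\begin{proof}
The monomials $\eps^K=\prod_{k\in K}\eps_k$, $K\subseteq[n]$, span the real functions on $\{\pm1\}^n$, and hence those on $H$. If $|K|\ge d$, take a $d$-element set $J\subseteq K$ and a pattern $\sigma$ missed on $J$. Then
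\[
\eps^{K\setminus J}\prod_{j\in J}(\eps_j+\sigma_j)=0,\qquad \eps\in H,
\]
which expresses $\eps^K$ on $H$ through monomials of lower degree. So the monomials of degree less than $d$ already span $\R^H$, and the bound follows. The last two claims are consequences of $\binom nk=\binom n{n-k}$.
\end{proof}

\subsection{Separation capacity of measurable transformations}

\begin{theorem}[H\"aberle and B\"olcskei \cite{HB}]\label{thm:cap}
Let $\Phi\colon\R^M\to\R^{M'}$ be Lebesgue measurable, and let $d$ be the minimum of $\dim_\R\spn_\R\Phi(A)$ over all measurable $A\subseteq\R^M$ with $\mathcal L^M(A)>0$. Then
\[
\SC(\Phi)=2d.
\]
In particular, if no such $A$ gives a smaller dimension than $\R^M$ does, then $\SC(\Phi)=2\dim_\R\spn_\R\Phi(\R^M)$.
\end{theorem}

\begin{proof}
Let $A$ attain the minimum. If $d=0$, then $\Phi$ vanishes on $A$, no tuple with entries in $A$ has a separable dichotomy, and $\SC(\Phi)=0$. Assume $d\ge1$. For $F=(f_0,\dots,f_n)$, where $n=N-1$, write $x_k=\Phi(f_k)$ and
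\[
H=\bigl\{\eps\in\{\pm1\}^n\colon\text{some $w$ satisfies $\ip{x_0}{w}>0$ and $\eps_k\ip{x_k}{w}>0$ for all $k\in[n]$}\bigr\}.
\]
Replacing $w$ by $-w$ reverses all labels, so the proportion of separable dichotomies of $F$ is $|H|/2^n$.

\medskip
\emph{Upper bound.} Let $N>2d$, so that $n\ge2d$, and let $F\in A^N$. Fix a $d$-element set $J\subseteq[n]$. Any $d+1$ vectors from $\Phi(A)$ are linearly dependent, so there is a nontrivial relation
\[
c_0x_0+\sum_{j\in J}c_j\sigma_jx_j=0\qquad\text{with $c_0,c_j\ge0$ and $\sigma_j\in\{\pm1\}$.}
\]
If some $\eps\in H$ agreed with $\sigma$ on $J$, the corresponding $w$ would have positive inner product with the left-hand side. Thus $H$ misses a pattern on every such $J$, and Lemma~\ref{L:sauer} gives $|H|<2^{n-1}$. Since $A^N$ has positive measure, $\SC(\Phi)\le2d$.

\medskip
\emph{Lower bound.} Let $N=2d$, so that $n=2d-1$. For almost every $F$,
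\begin{equation}\label{eq:generic}
\text{no $x_k$ lies in the span of fewer than $d$ of the others.}
\end{equation}
Indeed, once those others are fixed, they span a subspace $V$ of dimension less than $d$, and $\Phi^{-1}(V)$ is a null set by the minimality of $d$. Fubini's theorem\footnote{The tuples $(y,y_1,\dots,y_r)$ with $y\in\spn_\R\{y_1,\dots,y_r\}$ form a continuous image of a Euclidean space. This set is $\sigma$-compact, hence Borel, so the events in question are measurable.} and a finite union then give \eqref{eq:generic}.

Fix such an $F$ and a $d$-element set $J\subseteq[n]$, and put $I=[n]\setminus J$, so that $|I|=d-1$. By \eqref{eq:generic}, the vectors $x_i$, $i\in I$, are linearly independent, and their span $V$ contains no $x_j$ with $j\in J\cup\{0\}$. As $V^\perp$ is not a finite union of proper subspaces, some $w\in V^\perp$ has $\ip{x_j}{w}\ne0$ for all these $j$. We may assume $\ip{x_0}{w}>0$. Set $\sigma_j=\operatorname{sign}\ip{x_j}{w}$ for $j\in J$.

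Every $\eps$ that agrees with $\sigma$ on $J$ belongs to $H$: choose $u$ with $\ip{x_i}{u}=\eps_i$ for $i\in I$, and use the vector $w+tu$ with small $t>0$. Thus the \emph{complement} of $H$ misses a pattern on every such $J$, and Lemma~\ref{L:sauer} gives $2^n-|H|\le2^{n-1}$. Hence $\SC(\Phi)\ge2d$.
\end{proof}

\begin{remark}[Other measures]
With dichotomies understood as labelings of tuples, the proof applies unchanged to any nonzero $\sigma$-finite measure on the pattern space. This includes the $\sigma$-finite case of the Hausdorff measure version in \cite{HBcount}.
\end{remark}

\paragraph{Relation to the earlier proof.}
Write $C(N,d)=2\sum_{k<d}\binom{N-1}{k}$. The argument in \cite{HB} draws on four results:
\begin{enumerate}[label=(\alph*)]
\item Cover's theorem that $N$ vectors in general position in $\R^d$ have exactly $C(N,d)$ separable dichotomies;
\item the upper bound $C(N,d)$ for vectors in $\R^d$ that are not in general position;
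\item the lower bound $C(N,d)$ for vectors in a space of any dimension, every $d$ of which are independent, obtained in \cite[Theorem~2.1]{HBcount} from Winder's parity formula by a simultaneous induction on two inequalities;
\item a lemma, proved by induction on $N$, that characterizes when almost every tuple satisfies the hypothesis of (c).
\end{enumerate}
One could shorten that route by reducing (b) and (c) to (a), through a perturbation and a generic projection respectively. This would still require Cover's theorem and a separate reduction for each direction. In the proof above, Lemma~\ref{L:sauer} takes the place of (a)--(c), and no exact count of dichotomies is made. Of (d) we keep only the Fubini observation \eqref{eq:generic}.

\paragraph{Relation to VC theory.}
The combinatorial ideas we use are classical. The linear dependence in the upper bound is the usual computation of the VC dimension of half-spaces; see, e.g., \cite{Dudley}. Passing to the complementary family is the duality behind the reverse Sauer inequality \cite{BR,Moran}, and it is closely related to Lawrence's lopsided sets \cite{Lawrence}. The connection between the Sauer--Shelah bound and the cells of hyperplane arrangements is studied by G\"artner and Welzl \cite{GW}. What we add is the observation that these ideas give both halves of \eqref{eq:main} directly.

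\section{Separation Capacity of a Scattering Node}\label{sec:node}

Before pooling, a node of a scattering network on $\ZM$ computes $f\mapsto\rho(f*g)$, $f\in\Cx^M$, where $g\in\Cx^M$ is a filter and $\rho\colon\Cx\to\Cx$ acts pointwise. Following \cite{HB}, we consider nonlinearities
\begin{equation}\label{eq:rho}
\rho(z)=a(z)\overline{b(z)},
\end{equation}
with $a,b\colon\Cx\to\Cx$ holomorphic outside a closed null set $Z$. The modulus has this form, with $a=b$ the principal square root. Put $S=\supp\widehat g$ and, for $A\subseteq\Cx^M$,
\[
D(A)=\dim_\Cx\spn_\Cx\{\rho(f*g)\colon f\in A\}.
\]
The node theorem of \cite[Subsection~4.2]{HB} assumes that $|S|>1$ and that there is no component of $\Cx\setminus Z$ on which $a$ and $b$ are both polynomials. It asserts that
\begin{equation}\label{eq:claim}
D(A)=|\langle S\rangle|\qquad\text{for every measurable $A$ of positive measure.}
\end{equation}

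\subsection{Example: A filter with two frequencies}

Take $M=4$, $\widehat g=(0,1,0,1)$, and $\rho=|\cdot|$. Both assumptions hold, and $S=\{1,3\}$ generates a group of order $4$. However, $(f*g)_{k+2}=-(f*g)_k$, so $|f*g|$ has period $2$ and $D(\Cx^4)\le2$. Hence \eqref{eq:claim} fails.

The proof in \cite{HB} uses that the sumset $S+\dots+S$ equals $\langle S\rangle$ when there are enough summands. Such a sumset always lies in one coset of $\langle S-S\rangle$, and this subgroup can be smaller than $\langle S\rangle$.

A minor further point is that the assumptions allow $a=0$ and $b=\exp$, for which $\rho=0$. We exclude vanishing factors as follows.

\begin{definition}
A nonlinearity \eqref{eq:rho} is \emph{admissible} if, on each component of $\Cx\setminus Z$, neither $a$ nor $b$ vanishes identically and at least one of them is not a polynomial.
\end{definition}

\subsection{General case}

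Each coordinate of $\rho(f*g)$ is a ridge function, that is, a function of a single linear form in $f$. A standard device for isolating one term in a sum of ridge functions is to differentiate along the kernels of the other forms; see, e.g., \cite{BP,Pinkus}. We apply it with Wirtinger derivatives, which are also a familiar tool for complex-valued networks \cite{GV}. We need the fact that a real-analytic function on a connected open set is identically zero if it vanishes on a set of positive measure \cite{Mityagin}.

\begin{lemma}\label{L:ridge}
Let $\rho$ be admissible, and let $\ell_1,\dots,\ell_r$ be nonzero, pairwise nonproportional complex linear forms on $\Cx^M$. Then $\rho\circ\ell_1,\dots,\rho\circ\ell_r$ are linearly independent over $\Cx$ on every measurable set $A$ of positive measure.
\end{lemma}

\begin{proof}
Suppose that $h=\sum_jc_j\,\rho\circ\ell_j$ vanishes on $A$. The set $\bigcup_j\ell_j^{-1}(Z)$ is closed and null, so some open ball $B$ disjoint from it meets $A$ in positive measure. On $B$ the function $h$ is real-analytic, and therefore zero.

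Fix $k$. By the identity theorem, on the disc $\ell_k(B)$ neither $a$ nor $b$ is identically zero, and one of them is not a polynomial. We may assume it is $a$, because conjugating $h$ interchanges $a$ and $b$. For $v\in\Cx^M$, the Wirtinger derivative $\partial_v=\sum_tv_t\,\partial/\partial f_t$ annihilates antiholomorphic functions, so that on $B$,
\[
\partial_v\Bigl(a^{(p)}(\ell_j)\,\overline{b(\ell_j)}\Bigr)=\ell_j(v)\,a^{(p+1)}(\ell_j)\,\overline{b(\ell_j)},\qquad p\ge0.
\]
For each $j\ne k$, choose $v^{(j)}$ with $\ell_j(v^{(j)})=0$ and $\ell_k(v^{(j)})=1$. Applying $\prod_{j\ne k}\partial_{v^{(j)}}$ to $h$ leaves
\[
c_k\,a^{(r-1)}(\ell_k)\,\overline{b(\ell_k)}=0\quad\text{on $B$.}
\]
Both $a^{(r-1)}$ and $b$ have only isolated zeros in $\ell_k(B)$, so $c_k=0$.
\end{proof}

\begin{theorem}\label{thm:node}
Let $\rho$ be admissible, let $g\ne0$, and let $A\subseteq\Cx^M$ be measurable with positive measure. Then
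\begin{equation}\label{eq:node}
|\langle S-S\rangle|\le D(A)\le|\langle S\rangle|.
\end{equation}
The lower bound is attained for $\rho=|\cdot|$. Consequently, \eqref{eq:claim} holds for all admissible $\rho$ if and only if $\langle S-S\rangle=\langle S\rangle$.
\end{theorem}

\begin{proof}
Set $m=|\langle S\rangle|$, $\delta=|\langle S-S\rangle|$, and
\begin{equation}\label{eq:forms}
\ell_k(f)=(f*g)_k=\frac1M\sum_{s\in S}e^{2\pi iks/M}\,\widehat g_s\widehat f_s,\qquad 0\le k<M.
\end{equation}
Since row rank equals column rank, $D(A)$ is the dimension of the span of the functions $\rho\circ\ell_k$ restricted to $A$.

By \eqref{eq:forms}, $\ell_j=\ell_k$ exactly when $(j-k)s\equiv0\pmod M$ for all $s\in S$, that is, when $m$ divides $j-k$. This gives $D(A)\le m$. Likewise, $\ell_j$ and $\ell_k$ are proportional exactly when $(j-k)(s-s')\equiv0\pmod M$ for all $s,s'\in S$, that is, when $\delta$ divides $j-k$. Lemma~\ref{L:ridge}, applied to $\ell_0,\dots,\ell_{\delta-1}$, gives $D(A)\ge\delta$. Finally, the factors of proportionality have modulus one, so there are at most $\delta$ distinct functions $|\ell_k|$.
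\end{proof}

As in \cite{HB}, the capacity of a complex map is defined by identifying $\Cx^M$ with $\R^{2M}$.

\begin{corollary}
For $g\ne0$, the map $f\mapsto|f*g|$ has separation capacity $2|\langle S-S\rangle|$.
\end{corollary}

\begin{proof}
The outputs are real vectors, so the real dimension of their real span equals the complex dimension of their complex span. Combine Theorems~\ref{thm:cap} and~\ref{thm:node}.
\end{proof}

\section{Consequences for Filter Design}\label{sec:design}

The practical recommendations on filters in \cite{HB} need only a small adjustment.
\begin{enumerate}[label=(\alph*)]
\item By Theorem~\ref{thm:node}, a node spans $\Cx^M$ for every admissible $\rho$ precisely when $S$ lies in no \emph{coset} of a proper subgroup of $\ZM$. This holds whenever $S$ contains two consecutive frequencies, the case highlighted in \cite{HB}. A coset condition of this kind appears in \cite{HBlow} as a design criterion for monomial nonlinearities.
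\item Suppose that $L$ filters satisfy this condition and have pairwise different spectral supports. Forms \eqref{eq:forms} belonging to different filters then involve different sets of Fourier coefficients, so all $LM$ forms are pairwise nonproportional. By Lemma~\ref{L:ridge}, for admissible $\rho$ the $L$ nodes jointly span $\Cx^{LM}$ on every set of positive measure. The supports need not be disjoint.
\end{enumerate}

\appendix
\section{Notation}\label{app:notation}

We write $[n]=\{1,\dots,n\}$, $\mathcal L^M$ for Lebesgue measure on $\R^M$, and $\ip{\cdot}{\cdot}$ for the Euclidean inner product. The space of real functions on a set $H$ is $\R^H$, and $a^{(p)}$ is the $p$th derivative of $a$. For $S\subseteq\ZM$, the subgroup generated by $S$ is $\langle S\rangle$, and $S-S=\{s-s'\colon s,s'\in S\}$. Vectors in $\Cx^M$ are indexed by $\ZM$, with discrete Fourier transform $\widehat f_s=\sum_kf_ke^{-2\pi iks/M}$ and cyclic convolution $(f*g)_k=\sum_tf_tg_{k-t}$.

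\end{document}
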